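# A SHORT PROOF OF THE STABILITY OF OVER-RELAXED FORWARD-BACKWARD ITERATIONS, APPLICATION TO FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aujol and Dossal proved that a family of algorithms ranging from Forward-Backward to FISTA keeps its convergence rates, and has weakly convergent iterates, under weighted summability conditions on the gradient and proximal errors. We give a short self-contained proof. The errors are controlled by one distance, whose increases are summable. The iterates then converge because a convex function on a segment is largest at an endpoint. The proof needs neither the discrete Gronwall lemma and the averaging lemma of the recent analyses, nor the velocity estimates of the original one.

**Key-words.** Convex optimization, inexact proximal operator, FISTA, inertial algorithms, weak convergence.

## Introduction

Consider, on a real Hilbert space $\mathcal H$, the problem

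$$\min_{x\in\mathcal H}\ F(x):=f(x)+g(x).\tag{0.1}$$

Here $f:\mathcal H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (l.s.c.). We suppose that the set $S$ of minimizers is nonempty, as it is when $F$ is coercive.

The Forward-Backward algorithm (FB) alternates a gradient step on $f$ and a proximal step on $g$. FISTA, derived by Beck and Teboulle [3] from the method of Nesterov [10], adds an extrapolation. Chambolle and Dossal [6] obtained weak convergence of the iterates for slightly modified parameters. Aujol and Dossal [1] extended this to inexact steps and to a family of inertial algorithms indexed by $d\in[0,1]$, from FB ($d=0$) to FISTA ($d=1$). They established:

1. convergence rates for the values, including an ergodic rate [1, Theorem 3.5];
2. weak convergence of the iterates to a minimizer [1, Theorem 4.1].

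For exact steps, a shorter route to convergence of the iterates was found by Jang and Ryu [9] and by Boţ, Fadili and Nguyen [5]; see also [2, 8]. Salzo [12] adapted it to inexact steps, and his is the simplest proof of the second result that we know. It bounds a perturbed energy by a nonlinear discrete Gronwall lemma, as in Schmidt et al. [14], and deduces that the energy converges. It then subtracts the energies attached to two minimizers, and transfers the resulting limit from an auxiliary sequence $(u_n)$ to the iterates $(x_n)$ by an averaging lemma from [4].

Our contribution is to remove both lemmas. First, once the errors still to come are included in the energy, its square root decreases up to a summable term. This gives its bound and its convergence together. Second, no limit has to be transferred. Since $x_n$ lies between $x_{n-1}$ and $u_n$, the iterates cannot leave a half-space that contains all later $u_n$. This rules out two distinct cluster points.

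The energy comes from [3, 6], and the idea of subtracting two energies comes from [9, 5]. Our theorem does not assume coercivity and allows the original FISTA parameters, but these extensions are already in [12]. What is offered here is the proof.

Section 1 fixes the notation and Section 2 treats one inexact step. Section 3 contains the main inequality and the rates, and Section 4 the convergence of the iterates. Section 5 compares the argument with earlier ones. Three short proofs are placed in Appendix A.

## 1. Notation and definitions

We write $F^*=\min F$ and fix $\gamma\in\,]0,1/L]$. Convexity and the descent lemma give

$$0\le f(p)-f(y)-\langle\nabla f(y),p-y\rangle\le\frac{\|p-y\|^2}{2\gamma}\qquad(p,y\in\mathcal H).\tag{1.1}$$

A *cluster point* of a sequence is the weak limit of a subsequence. Besides (1.1), we use only the following textbook facts.

- The function $g+\frac1{2\gamma}\|\cdot-v\|^2$ has a unique minimizer $q=\operatorname{Prox}_{\gamma g}(v)$, and $(v-q)/\gamma\in\partial g(q)$.
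- A convex l.s.c. function is weakly l.s.c.
- A bounded sequence in $\mathcal H$ has a cluster point, and converges weakly if it has only one.

**Definition 1.1.** *A sequence $(t_n)_{n\ge1}$ is admissible if it is nondecreasing, $t_1=1$, and*

$$\rho_n:=t_{n-1}^2-t_n^2+t_n\ge0\qquad(n\ge2).\tag{1.2}$$

Inertial FB starts from $u_0=x_0\in\mathcal H$. For $n\ge1$ it obtains $x_n$ by an FB step from $y_{n-1}$, where

$$y_{n-1}=\Big(1-\frac1{t_n}\Big)x_{n-1}+\frac1{t_n}u_{n-1},\qquad u_n=x_{n-1}+t_n(x_n-x_{n-1}).\tag{1.3}$$

Thus $y_0=x_0$ and $y_n=x_n+\alpha_n(x_n-x_{n-1})$ with $\alpha_n=(t_n-1)/t_{n+1}$. The second relation in (1.3) also reads

$$x_n=\Big(1-\frac1{t_n}\Big)x_{n-1}+\frac1{t_n}u_n.\tag{1.4}$$

Since $t_n\ge1$, every convex $\varphi:\mathcal H\to\mathbb R$ satisfies $\varphi(x_n)\le\max\{\varphi(x_{n-1}),\varphi(u_n)\}$. By induction,

$$\varphi(x_n)\le\max\Big\{\varphi(x_m),\ \sup_{k>m}\varphi(u_k)\Big\}\qquad(0\le m\le n).\tag{1.5}$$

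For $n\ge1$ we put $w_n=F(x_n)-F^*$ and $\delta_n=\frac12\|x_n-x_{n-1}\|^2$. We set $w_0=0$. This term only occurs with a zero coefficient, and $F(x_0)$ may be infinite.

## 2. Inexact proximal points

We use the two notions of approximation analyzed in [1], for which see also [13, 14, 15]. Given $v\in\mathcal H$, let

$$G(p)=g(p)+\frac{\|p-v\|^2}{2\gamma}.$$

**Definition 2.1.** *Let $\varepsilon\ge0$. A point $x$ is a type $i$ approximation of $\operatorname{Prox}_{\gamma g}(v)$ with precision $\varepsilon$, written $x\approx_i\operatorname{Prox}_{\gamma g}(v)$, if:*

- *for $i=1$: $\ G(x)\le\min G+\varepsilon$;*
- *for $i=2$: $\ (v-x)/\gamma\in\partial_\varepsilon g(x)$, that is, $g(p)\ge g(x)+\frac1\gamma\langle v-x,p-x\rangle-\varepsilon$ for all $p\in\mathcal H$.*

In both cases $g(x)$ is finite. Expanding the squares shows that the type 2 condition is equivalent to

$$G(x)+\frac{\|p-x\|^2}{2\gamma}\le G(p)+\varepsilon\qquad(p\in\mathcal H).\tag{2.1}$$

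The exact proximal point satisfies (2.1) with $\varepsilon=0$.

The next inequality is known ([14], [1, Lemma A.1], [12, Lemma 3.3]). The usual proof for exact steps adapts directly, without any calculus of $\varepsilon$-subdifferentials.

**Lemma 2.2.** *Let $y,e\in\mathcal H$, $v=y-\gamma(\nabla f(y)+e)$, and $x\approx_i\operatorname{Prox}_{\gamma g}(v)$ with precision $\varepsilon$. Put*

$$\eta=\gamma\|e\|+\sqrt{2\gamma\varepsilon}\ \text{ if }i=1,\qquad\eta=\gamma\|e\|\ \text{ if }i=2.\tag{2.2}$$

*Then, for all $p\in\mathcal H$,*

$$2\gamma\big(F(x)-F(p)-\varepsilon\big)+\|x-p\|^2\le\|y-p\|^2+2\eta\|x-p\|.\tag{2.3}$$

*Proof.* Let $q=\operatorname{Prox}_{\gamma g}(v)$ if $i=1$, and $q=x$ if $i=2$. Then

$$G(x)+\frac{\|p-q\|^2}{2\gamma}\le G(p)+\varepsilon\qquad(p\in\mathcal H).\tag{2.4}$$

For $i=2$ this is (2.1). For $i=1$ it follows from $G(x)\le G(q)+\varepsilon$ and from (2.1) for the exact point $q$. Taking $p=x$ gives $\|x-q\|\le\sqrt{2\gamma\varepsilon}$, so $\gamma\|e\|+\|x-q\|\le\eta$ for both types.

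We may assume that $g(p)$ is finite. Up to a constant independent of $p$, the value $G(p)$ equals

$$g(p)+f(y)+\langle\nabla f(y),p-y\rangle+\frac{\|p-y\|^2}{2\gamma}+\langle e,p\rangle.$$

By (1.1), this lies between $F(p)+\langle e,p\rangle$ and $F(p)+\langle e,p\rangle+\frac1{2\gamma}\|p-y\|^2$. Using the lower bound at $x$ and the upper bound at $p$ in (2.4), we obtain

$$2\gamma\big(F(x)-F(p)-\varepsilon\big)+\|p-q\|^2\le\|y-p\|^2+2\gamma\|e\|\,\|x-p\|.$$

Since $\|p-q\|^2\ge\|x-p\|^2-2\|x-q\|\,\|x-p\|$, inequality (2.3) follows. $\square$

## 3. Convergence rates of perturbed inertial FB

The algorithm is that of [1].

> **Algorithm 1 (inexact inertial FB).** Fix $i\in\{1,2\}$, an admissible sequence $(t_n)$ and $u_0=x_0\in\mathcal H$. For $n\ge1$, with $y_{n-1}$ and $u_n$ given by (1.3), choose
> $$x_n\approx_i\operatorname{Prox}_{\gamma g}\big(y_{n-1}-\gamma(\nabla f(y_{n-1})+e_n)\big)\quad\text{with precision }\varepsilon_n.$$

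Let $\eta_n$ be defined from $e_n$ and $\varepsilon_n$ by (2.2). Our assumption on the errors is

$$A:=\sum_{n\ge1}t_n\eta_n<+\infty,\qquad B:=\gamma\sum_{n\ge1}t_n^2\varepsilon_n<+\infty.\tag{3.1}$$

The parameters studied in [1] are

$$t_n=\Big(\frac{n+a-1}{a}\Big)^d.\tag{3.2}$$

**Definition 3.1.** *Condition **H1** holds if either $d=0$, or $0<d\le1$ and $a>\max(1,(2d)^{1/d})$.*

When $d=0$ the value of $a$ is irrelevant, and we take $a=1$.

**Lemma 3.2.** *Under **H1**, the number $\kappa=1-2d/a$ is positive and the sequence (3.2) is admissible, with $\rho_n\ge\kappa t_n$ for $n\ge2$.*

The proof is in Subsection A.1.

For these parameters $(n/a)^d\le t_n\le n^d$. As a summable sequence is square summable, (3.1) is then equivalent to

$$\sum_{n\ge1}n^d\|e_n\|<+\infty\qquad\text{and}\qquad
\begin{cases}\sum_{n\ge1}n^d\sqrt{\varepsilon_n}<+\infty&\text{if }i=1,\\[2pt] \sum_{n\ge1}n^{2d}\varepsilon_n<+\infty&\text{if }i=2.\end{cases}\tag{3.3}$$

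We now define the quantity on which both theorems rest. For any admissible $(t_n)$, let

$$W_0=0,\qquad W_n=t_n^2w_n+\sum_{k=2}^n\rho_kw_{k-1}\quad(n\ge1).$$

Under (3.1), for $z\in S$ and $n\ge0$, let

$$D_n(z)=\sqrt{\|u_n-z\|^2+c_n},\qquad c_n=2\gamma\Big(W_n+\sum_{k>n}t_k^2\varepsilon_k\Big).\tag{3.4}$$

The number $c_n$ is nonnegative and does not depend on $z$.

**Proposition 3.3.** *In Algorithm 1, assume (3.1) and let $z\in S$. Then*

$$D_n(z)\le D_{n-1}(z)+2t_n\eta_n\qquad(n\ge1).\tag{3.5}$$

*Consequently $(D_n(z))$ converges, and is bounded by*

$$R:=\sqrt{\|x_0-z\|^2+2B}+2A.\tag{3.6}$$

The proof is in Subsection A.2.

Any $N$ steps of the algorithm can be continued by exact steps. Hence, for arbitrary errors, $2\gamma W_N+\|u_N-z\|^2\le R^2$ holds with $A$ and $B$ replaced by their partial sums up to $N$. This implies the finite-horizon bounds of [1, Proposition 3.3 and Theorem 3.4].

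The next result is [1, Theorem 3.5], with explicit constants.

**Theorem 3.4.** *In Algorithm 1, let $(t_n)$ be given by (3.2), and assume **H1** and (3.3). Fix $z\in S$ and define $R$ by (3.6). Then:*

1. $\displaystyle\sum_{n\ge1}n^dw_n\le\frac{a^dR^2}{2\gamma\kappa}$.
2. $\displaystyle n^{2d}w_n\le\frac{a^{2d}R^2}{2\gamma}$ *for all $n\ge1$.*
3. $n^{2d}\delta_n\le2a^{2d}R^2$ *for all $n\ge1$.*
4. *The averages $\bar x_n=\sum_{k=1}^nt_kx_k\big/\sum_{k=1}^nt_k$ satisfy*
$$F(\bar x_n)-F^*\le\frac{(d+1)a^dR^2}{2\gamma\kappa\,n^{d+1}}.$$

*Proof.* Proposition 3.3 gives $2\gamma W_n\le R^2$ and $\|u_n-z\|\le R$. Since $\rho_{n+1}\ge\kappa t_{n+1}\ge\kappa t_n$, we get

$$\sum_{n\ge1}t_nw_n\le\frac{R^2}{2\gamma\kappa},\qquad t_n^2w_n\le\frac{R^2}{2\gamma}.$$

Points 1 and 2 follow from $n^d\le a^dt_n$.

By (1.5) with $\varphi=\|\cdot-z\|$ and $m=0$, we have $\|x_n-z\|\le R$ for all $n\ge0$. Hence $t_n\|x_n-x_{n-1}\|=\|u_n-x_{n-1}\|\le2R$, which gives point 3.

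By convexity, $F(\bar x_n)-F^*\le\sum_{k=1}^nt_kw_k\big/\sum_{k=1}^nt_k$. The denominator is at least $a^{-d}n^{d+1}/(d+1)$, which gives point 4. $\square$

## 4. Convergence of the iterates

No further estimate is required: the main theorem follows from Proposition 3.3 and (1.5).

**Theorem 4.1.** *Let $i\in\{1,2\}$, let $(t_n)$ be admissible, and assume (3.1). Then the iterates $x_n$ of Algorithm 1 converge weakly to a point of $S$.*

The proof is in Subsection A.3. By Lemma 3.2, the convergence theorem of Aujol and Dossal is a special case.

**Corollary 4.2** ([1, Theorem 4.1]). *Let $i\in\{1,2\}$ and $t_n=\big(\frac{n+a-1}{a}\big)^d$, and assume **H1** and (3.3). Then the iterates $x_n$ of Algorithm 1 converge weakly to a minimizer of $F$.*

This covers inexact FB ($d=0$) and inexact FISTA ($d=1$, $a>2$). In the HAL text of [1, Theorem 4.1], the labels $i=1$ and $i=2$ of (3.3) are interchanged. Section 5 shows that this is a misprint.

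## 5. Discussion

**Comparison with earlier proofs.** The proofs in [1], in [12] and here share the one-step inequality and the energy of [3]. They differ in three places.

| Step | Aujol and Dossal [1] | Salzo [12] | This paper |
|---|---|---|---|
| Type 1 errors | Sum rule for $\varepsilon$-subdifferentials (Lemma 2.5) | Decomposition quoted from [13] (Proposition 1.2) | Comparison with the exact proximal point |
| Accumulation of errors | Discrete Gronwall lemma, then substitution into the energy bound (Lemmas A.3, A.4) | Bihari–LaSalle lemma, then a second step for convergence (Facts 2.1, 2.3, Lemma 3.4) | Division by $D_n(z)$ |
| Uniqueness of the cluster point | Summability of $n^d\delta_n$, cocoercivity, bounds on products of the $\alpha_n$, Opial's argument (A.3, A.4) | Growth bound on $t_n$, averaging lemma, variant of Opial's lemma (Proposition 3.1, Fact 2.6, Remark 2.5) | Inequality (1.5) for an affine function |

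Inequality (3.5) says that $(u_n,\sqrt{c_n})$ is a quasi-Fejér sequence in $\mathcal H\times\mathbb R$ with respect to $S\times\{0\}$. Restoring monotonicity by adding the tail of a series is a classical device for such sequences, whose theory is presented in [7]. Comparing the distances to two cluster points goes back to Opial [11].

The main difference is in the last row. The proofs in [2, 5, 8, 9, 12] show, for an affine $\varphi$, that $\varphi(x_n)$ has the same limit as $\varphi(u_n)$. They use the lemma of [4], the Stolz–Cesàro theorem or the Toeplitz theorem. This transfer depends on $\sum1/t_n=+\infty$ and can fail otherwise [2, Example 4.4].

Our uniqueness argument neither uses nor reproves the transfer. Once $\varphi(u_n)$ is known to converge, it needs only $t_n\ge1$. Inequality (1.5), with $\varphi$ the norm, is already used for boundedness in [9, Lemma 3.3] and [2, Theorem 3.1]. To our knowledge, it had not been observed that the same inequality also finishes the proof.

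**The labels in [1, Theorem 4.1].** Conditions (3.3) are those of [1, Theorem 3.5 and Corollary 3.8], on which the proof of [1, Theorem 4.1] relies. With the labels interchanged, the hypothesis for $i=2$ is $\sum n^d\sqrt{\varepsilon_n}<+\infty$. This is stronger than ours, so Corollary 4.2 covers it. The hypothesis for $i=1$ is $\sum n^{2d}\varepsilon_n<+\infty$, and the following example shows that it is insufficient for every $(a,d)$ satisfying **H1**.

Take $\mathcal H=\mathbb R$, $f=0$, $e_n=0$, and let $g$ be the indicator function of $[-3,3]$. Consider the divergent sequence $x_n=\sin\ln(n+1)$. Since $0\le\alpha_n\le1$, we have $|y_n|\le3$. Thus $x_n\approx_1\operatorname{Prox}_{\gamma g}(y_{n-1})$ with precision $\varepsilon_n=(x_n-y_{n-1})^2/(2\gamma)$. The differences $\Delta_n=x_n-x_{n-1}$ satisfy $\Delta_n=O(1/n)$ and $\Delta_n-\Delta_{n-1}=O(1/n^2)$. As $t_n\le n$ and $0\le t_n-t_{n-1}\le1$,

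$$t_n(x_n-y_{n-1})=t_n(\Delta_n-\Delta_{n-1})+(1+t_n-t_{n-1})\Delta_{n-1}=O(1/n).$$

Therefore $\sum n^{2d}\varepsilon_n<+\infty$, although the iterates diverge.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.2

If $d=0$, then $t_n=\rho_n=\kappa=1$. Otherwise **H1** gives $a\ge a^d>2d$, so $\kappa>0$. The map $s\mapsto s^d$ is increasing and $d$-Lipschitz on $[1,+\infty[$, so $0\le t_n-t_{n-1}\le d/a$. Hence $t_n^2-t_{n-1}^2\le(2d/a)\,t_n$, which is $\rho_n\ge\kappa t_n$. Finally, $t_1=1$. $\square$

### A.2. Proof of Proposition 3.3

Write $D_n=D_n(z)$. For $n\ge1$, take $p=(1-1/t_n)x_{n-1}+z/t_n$. By (1.3) and (1.4),

$$t_n(y_{n-1}-p)=u_{n-1}-z,\qquad t_n(x_n-p)=u_n-z.$$

By convexity of $F$ and the definition of $\rho_n$,

$$t_n^2\big(F(x_n)-F(p)\big)\ge t_n^2w_n-(t_n^2-t_n)w_{n-1}=W_n-W_{n-1}.$$

This includes $n=1$, where $p=z$. Hence $2\gamma t_n^2\big(F(x_n)-F(p)-\varepsilon_n\big)\ge c_n-c_{n-1}$. Apply Lemma 2.2 to step $n$ and multiply by $t_n^2$:

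$$D_n^2\le D_{n-1}^2+2t_n\eta_n\|u_n-z\|\le D_{n-1}^2+2t_n\eta_nD_n.$$

If $D_n\le D_{n-1}$, then (3.5) is clear. Otherwise, bound $D_{n-1}^2$ by $D_{n-1}D_n$ and divide by $D_n>0$ to obtain (3.5).

By (3.5), the nonnegative sequence $D_n+2\sum_{k>n}t_k\eta_k$ is nonincreasing. Its initial value is $R$, and the tail sum tends to $0$. So $(D_n)$ converges and $D_n\le R$. $\square$

### A.3. Proof of Theorem 4.1

By Proposition 3.3, the sequences $(u_n)$ and $(W_n)$ are bounded. By (1.5) with $\varphi=\|\cdot\|$ and $m=0$, so is $(x_n)$.

Moreover $w_n\to0$. If $t_n\to+\infty$, this follows from $t_n^2w_n\le W_n$. Otherwise $t_n$ has a finite limit $t\ge1$, so $\rho_n\to t$, and it follows from $\sum_{n\ge2}\rho_nw_{n-1}<+\infty$. As $F$ is weakly l.s.c., every cluster point of $(x_n)$ lies in $S$.

Let $z$ and $z'$ be cluster points, named so that $\lim D_n(z)\le\lim D_n(z')$. The function

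$$\varphi(x)=\|x-z\|^2-\|x-z'\|^2$$

is affine and weakly continuous, and $\varphi(u_n)=D_n(z)^2-D_n(z')^2$ tends to a limit $\ell\le0$. In (1.5), first let $n\to\infty$ along a subsequence with $x_n\rightharpoonup z'$. Then let $m\to\infty$ along a subsequence with $x_m\rightharpoonup z$. We obtain

$$\|z-z'\|^2=\varphi(z')\le\max\{\varphi(z),\ell\}=\max\{-\|z-z'\|^2,\ \ell\}\le0.$$

Thus $z=z'$. The bounded sequence $(x_n)$ has exactly one cluster point, which lies in $S$, and so converges weakly to it. $\square$
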